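# Bayes Factors for Order Polytopes through Relaxations of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random preference models are often evaluated by a Bayes factor against an unconstrained model. The logarithm of its largest possible value, which we call the *evidence*, is determined by the volume of the model's polytope. When exact descriptions are too large, one has to work with a relaxation. We ask how much evidence a relaxation with $m$ inequalities can retain, and answer this for linear, weak, semi- and interval orders. With $n$ alternatives and dimension $d$, each model has evidence $\frac d2\ln n+O(d)$. For $n^3\le m\le e^n$, the best extended formulation retains $\frac d2\ln\ln m+O(d)$, and network flows on small blocks of alternatives attain this value. Without auxiliary variables, the coefficient $\frac12$ drops to $\frac38$ for weak orders and to $\frac14$ for the other three models. In contrast, one matrix inequality of order $2n$ retains asymptotically all of the evidence.

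## 1. Introduction

People who face the same pair of options repeatedly often vary their answers. Random preference models attribute this to a probability distribution over preferences of a fixed type. The predicted choice probabilities then form an order polytope. Such models have been used to test transitivity (Regenwetter, Dana and Davis-Stober, 2011), but complete lists of facets are known only for a few alternatives (see Doignon and Rexhep, 2016).

Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter (2018) express four order polytopes as projections of network flow polytopes. They propose to estimate Bayes factors with these networks. Using a result of Maksimenko (2017), they also show that every exact formulation has exponential size.

A researcher who cannot afford an exact formulation will impose fewer constraints. This enlarges the model and lowers the support that favorable data can give it. In this article we ask: *how large a Bayes factor can $m$ inequalities deliver, and are network flows the best way to spend them?* Table 1 summarizes the answer. Network flows are optimal at every budget $m\ge n^3$, up to a bounded amount of evidence per dimension.

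| Model | Exact polytope | Best extended formulation | Best direct description |
|---|---|---|---|
| Linear orders | $\frac12\ln n$ | $\frac12\ln\ln m$ | $\frac14\ln\ln m$ |
| Weak orders | $\frac12\ln n$ | $\frac12\ln\ln m$ | $\frac38\ln\ln m$ |
| Semiorders | $\frac12\ln n$ | $\frac12\ln\ln m$ | $\frac14\ln\ln m$ |
| Interval orders | $\frac12\ln n$ | $\frac12\ln\ln m$ | $\frac14\ln\ln m$ |

*Table 1: Evidence per dimension, up to a bounded additive error, for $n^3\le m\le e^n$.*

Comparing relaxations by volume goes back to Lee and Morris (1994). For linear orders, the entry for the exact polytope follows in substance from work on tournaments (Spencer, 1980; Fernandez de la Vega, 1983; Alon, 2002). Our contribution lies in the last two columns.

The closest earlier bound we know is due to Fawzi (2021). He shows that a polytope containing the trace-one positive semidefinite $N\times N$ matrices, with at most twice their Gaussian width, needs extended formulations of size $\exp(\Omega(N^{1/3}))$. Our Theorem 3 raises this to $\exp(\Omega(N))$. Exponential lower bounds for approximating several combinatorial problems have recently been proved even for semidefinite formulations (Kothari and Lin, 2026; arXiv:2612.35578). Table 1 requires an argument specific to linear formulations, because its bounds fail for semidefinite ones (Theorem 2).

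We first state the main result and collect geometric tools. We then construct the relaxations, prove that they are optimal, and draw the statistical consequences.

## 2. Random Preference Models and their Evidence

Let $S=\{1,\dots,n\}$ with $n\ge3$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are also absolute.

A relation $R$ on $S$ is an *interval order* if there are real intervals $[\ell(i),h(i)]$ with
$$i\,R\,j\iff h(i)<\ell(j).$$
It is a *semiorder* if the intervals can have equal lengths, a *weak order* if they can be points, and a *linear order* if they can be distinct points. For each model $\mathcal M\in\{\mathrm{LO},\mathrm{WO},\mathrm{SO},\mathrm{IO}\}$, the polytope $P_{\mathcal M}^S$ is the convex hull of the characteristic vectors $x^R$ of its relations. Thus
$$P_{\rm LO}^S\subseteq P_{\rm WO}^S\subseteq P_{\rm SO}^S\subseteq P_{\rm IO}^S .$$

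A *direct description* of a polyhedron is a system of inequalities in the original variables. An *extended formulation* presents it as an affine image of another polyhedron. In both cases, the *size* counts inequalities only.

**Proposition 1** (Davis-Stober et al., 2018). *The polytopes $P_{\rm LO}^S$, $P_{\rm WO}^S$ and $P_{\rm IO}^S$ have network flow extended formulations of sizes $n2^{n-1}$, $3^n-2^n$ and $2n3^{n-1}$, respectively.*

As coordinates we use the *margins* and the *ties*,
$$a_{ij}=x_{(i,j)}-x_{(j,i)},\qquad \tau_{ij}=1-x_{(i,j)}-x_{(j,i)}\qquad(i<j).$$
In the linear order model the ties vanish and are omitted. The dimension is then $d=\binom n2$, and the unconstrained model is $\Omega=[-1,1]^d$. In the other models, $d=n(n-1)$ and $\Omega$ is the product of the triangles $\{\tau_{ij}\ge0,\ |a_{ij}|\le1-\tau_{ij}\}$, each of area $1$.

A *relaxation* is a compact convex set $Q$ with $P_{\mathcal M}^S\subseteq Q\subseteq\Omega$. Put the uniform prior on $\Omega$. The Bayes factor of $Q$ against $\Omega$ is the posterior probability of $Q$ divided by its prior probability (Klugkist and Hoijtink, 2007). Its logarithm is therefore at most the *evidence*
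$$\operatorname{ev}(Q):=\ln\frac{\operatorname{vol}\Omega}{\operatorname{vol}Q}=-\ln\operatorname{vol}Q+O(d).$$
If the true probabilities are interior to $Q$, this bound is reached in the limit of many independent observations of every pair.

Let $\operatorname{ext}(m)$ be the supremum of the evidence over relaxations with an extended formulation of size at most $m$. Define $\operatorname{dir}(m)$ likewise for direct descriptions.

**Theorem 1.** *Let $m\ge n^3$, and set $\alpha=\min(\ln m,n)$ and $\beta=\min(\ln m,n^2)$.*

1. *For all four models, $\operatorname{ev}(P_{\mathcal M}^S)=\frac d2\ln n+O(d)$.*
2. *For all four models, $\operatorname{ext}(m)=\frac d2\ln\alpha+O(d)$.*
3. *For linear orders, semiorders and interval orders, $\operatorname{dir}(m)=\frac d4\ln\beta+O(d)$.*
4. *For weak orders, $\operatorname{dir}(m)=\frac d4\ln\alpha+\frac d8\ln\beta+O(d)$.*

Section 4 proves the lower bounds and Section 5 the upper bounds.

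## 3. Measuring Order Polytopes

### 3.1. The concept of width

For a compact set $K\subset\mathbb R^D$, let $H_K(W)=\max_{x\in K}\langle W,x\rangle$. The *width* of $K$ is $w(K)=\mathbb E\,H_K(\varepsilon)$, with $\varepsilon$ uniform on $\{\pm1\}^D$. Width is monotone and translation invariant. It is additive under Minkowski sums and Cartesian products. By Jensen's inequality, coordinate projections do not increase it.

We use the following classical facts, in which $\|G\|$ is the operator norm. For (a)–(f), see Boucheron, Lugosi and Massart (2013), Artstein-Avidan, Giannopoulos and Milman (2015), and Vershynin (2018). Fact (g) is the dual form of the $4/3$ inequality of Littlewood (1930).

**Proposition 2.**

- (a) *Independent centered variables with $|X_i|\le b_i$ satisfy $\Pr[\sum X_i\ge t]\le\exp(-t^2/(2\sum b_i^2))$ for $t>0$.*
- (b) *A finite set $V$ of vectors of length at most $r$ has $w(V)\le r\sqrt{2\ln|V|}$.*
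- (c) *The unit sphere of any norm on $\mathbb R^D$ has a $\delta$-net with at most $(1+2/\delta)^D$ points. For symmetric $G$, we have $\|G\|\le2\max|y^\top Gy|$, where $y$ ranges over a $\frac14$-net of the Euclidean sphere.*
- (d) *A symmetric or skew-symmetric $k\times k$ matrix $G$, with zero diagonal and independent uniform signs above it, has $\mathbb E\|G\|\le C\sqrt k$.*
- (e) *If two jointly Gaussian standard variables have correlation $r$, the product of their signs has mean $\frac2\pi\arcsin r$.*
- (f) *A convex body $K=-K$ in $\mathbb R^D$ and its polar $K^\circ=\{W:H_K(W)\le1\}$ satisfy $\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le(2\pi e/D)^D$.*
- (g) *Every $n\times n$ matrix with entrywise $\ell_4$-norm at most $c$ lies in $\operatorname{conv}\{uv^\top:u,v\in\{\pm1\}^n\}$.*

**Lemma 1.** *Every convex body $K\subset\mathbb R^D$ satisfies $(\operatorname{vol}K)^{1/D}\le Cw(K)/D$.*

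*Proof.* Put $B=K-K$ and $b=w(B)=2w(K)$. Let $U$ be uniform on $[-1,1]^D$. Rounding its coordinates at random gives a uniform sign vector with conditional mean $U$, so $\mathbb E H_B(U)\le b$. By Markov's inequality, half of the cube lies in $2bB^\circ$. Hence $\operatorname{vol}B^\circ\ge\frac12b^{-D}$, and (f) gives $\operatorname{vol}K\le\operatorname{vol}B\le2(2\pi eb/D)^D$. ∎

The next proof adapts the dyadic argument of Fernandez de la Vega (1983). We view $x^R$ as a matrix with zero diagonal. Its *nuclear norm* $\|x^R\|_*$ is the sum of its singular values.

**Lemma 2.** *On $k\ge2$ alternatives, each of the four order polytopes has width at most $Ck^{3/2}$. Moreover, every interval order $R$ satisfies $\|x^R\|_*\le k\lceil\log_2 2k\rceil$.*

*Proof.* It suffices to treat interval orders. Represent $R$ with $2k$ distinct endpoints. Replace them by their ranks $0,\dots,2k-1$, written with $L=\lceil\log_22k\rceil$ binary digits. Define the 0/1 matrix $x^t$ by setting $x^t_{(i,j)}=1$ when $h(i)<\ell(j)$ and these two numbers first differ in digit $t$. Then $x^R=\sum_{t=1}^Lx^t$.

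Each row of $x^t$ has at most $2^{L-t}\le4k2^{-t}$ ones. The first $t$ digits of the endpoints determine $x^t$, so there are at most $2^{2kt}$ possibilities for it. Passing to margins and ties multiplies distances by $\sqrt2$. By (b), the width is at most
$$\sum_{t\ge1}\sqrt{8k^22^{-t}}\,\sqrt{4kt\ln2}\le Ck^{3/2}.$$

Finally, $x^t$ consists of all-one blocks on disjoint sets of rows and columns. An $r\times s$ block has nuclear norm $\sqrt{rs}\le(r+s)/2$, so $\|x^t\|_*\le k$. ∎

### 3.2. The concept of a block relaxation

Given $2\le k\le n$, partition $S$ into $\lfloor n/k\rfloor$ groups $S_p$ with $k\le|S_p|<2k$. A *block* is a set $T=S_p\cup S_q$ with $p\le q$. There are at most $(n/k)^2$ blocks, each with fewer than $4k$ alternatives.

In the next lemma, the $D$ coordinates may be all the margins, all the ties, or both.

**Lemma 3.** *For each block $T$, let $K_T$ be a compact convex set in the coordinates of $T$, with $w(K_T)\le C|T|^{3/2}$. Let $Q$ consist of the points whose restriction to every block $T$ lies in $K_T$. Then $(\operatorname{vol}Q)^{1/D}\le C/\sqrt k$.*

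*Proof.* Assign to the block $S_p\cup S_q$ the pairs with one member in $S_p$ and the other in $S_q$. This partitions the coordinates, and $Q$ lies in the product of the corresponding projections of the sets $K_T$. That product has width at most $(n/k)^2C(4k)^{3/2}$. Apply Lemma 1, using $D\ge n^2/4$. ∎

### 3.3. Sign vectors inside order polytopes

**Lemma 4.** *Let $u,v,s\in\{\pm1\}^n$.*

1. *The point $a_{ij}=\frac14(u_iv_j-u_jv_i)$, $\tau=0$ lies in $P^S_{\rm LO}$.*
2. *The point $a=0$, $\tau_{ij}=\frac12(1+s_is_j)$ lies in $P^S_{\rm WO}$.*
3. *The point $x_{(i,j)}=\frac1{16}(1+u_iv_j)$ lies in $P^S_{\rm SO}$.*

*Consequently, each of $P^S_{\rm LO}$, $P^S_{\rm SO}$ and $P^S_{\rm IO}$ contains a $d$-dimensional $\ell_4$-ball of radius $c$.*

*Proof.* For the first point, sort the alternatives by $(u_i,v_i)$ into four classes, in the cyclic order $(1,1)$, $(-1,1)$, $(-1,-1)$, $(1,-1)$. Start at a uniformly random class and order each class uniformly at random. An alternative precedes a member of the next class with probability $\frac34$. It precedes another member of its own class, or a member of the opposite class, with probability $\frac12$. This gives the stated margins.

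For the second point, average the weak orders with utilities $s$ and $-s$.

For the third, choose independently a uniform sign $\eta$ and a uniform subset $U\subseteq S$. Put $A=\{i\in U:u_i=\eta\}$ and $B=\{j\notin U:v_j=\eta\}$. The relation $A\times B$ is a semiorder: use $[0,1]$ on $A$, $[2,3]$ on $B$, and $[1,2]$ elsewhere. For $i\ne j$, it contains $(i,j)$ with probability $\frac18$ if $u_i=v_j$, and never otherwise.

The balls come from (g). Use strictly upper triangular matrices with the first family, and matrices with zero diagonal with the third. The change of coordinates distorts $\ell_4$-distances by a bounded factor. ∎

## 4. Constructing Relaxations of a Given Size

We now prove the lower bounds in Theorem 1. The one in part 1 is immediate from Lemmas 1 and 2.

For the others, note that $n^2\le m^{2/3}$ and that $\Omega$ needs at most $m/2$ inequalities. We may assume that $m$ exceeds a large constant. Otherwise $\alpha$ and $\beta$ are bounded, and $Q=\Omega$ suffices.

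### 4.1. The case of network flows

Take $k=\min(n,\lfloor\frac1{24}\ln m\rfloor)$. On each block $T$, impose membership in $P_{\mathcal M}^T$ through the network of Proposition 1. For semiorders, use the interval order network instead.

The result is a relaxation $Q$. Each network has size at most $6^{4k}\le e^{8k}\le m^{1/3}$, so the total size is at most $m$. Lemmas 2 and 3 give $(\operatorname{vol}Q)^{1/d}\le C/\sqrt\alpha$, as required for part 2.

### 4.2. The case of direct descriptions

Let $\mathcal M$ be LO, SO or IO, and take $k=\min(n,\lfloor c\sqrt{\ln m}\rfloor)$. For a block $T$, write $P=P_{\mathcal M}^T$. This polytope is full-dimensional, so $H_{P-P}$ is a norm on a space of dimension at most $16k^2$.

Choose a $\frac12$-net $\mathcal N$ of its unit sphere as in (c). Define $K_T\supseteq P$ by
$$-H_P(-W)\le\langle W,x\rangle\le H_P(W)\qquad(W\in\mathcal N).$$
For $x,x'\in K_T$, the maximum $\mu$ of $\langle W,x-x'\rangle$ over the unit sphere satisfies $\mu\le1+\mu/2$. Hence $K_T-K_T\subseteq2(P-P)$, and so $w(K_T)\le2w(P)$.

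For small $c$, all blocks together use at most $2n^25^{16k^2}\le m/4$ inequalities. Add those of $\Omega$. Lemmas 2 and 3 give $(\operatorname{vol}Q)^{1/d}\le C\beta^{-1/4}$, as required for part 3.

### 4.3. The case of the weak order polytope

Breaking ties uniformly at random preserves margins. The margins of any point of $P_{\rm WO}^S$ therefore lie in $P_{\rm LO}^S$. By Subsection 4.2, at most $m/4$ inequalities confine them to a set of volume at most $(C\beta^{-1/4})^{d/2}$.

Ties can be confined more cheaply. Form new blocks with $k=\min(n,\lfloor c\ln m\rfloor)$, and define $K_T$ by
$$|T|+2\sum_{i<j\text{ in }T}s_is_j\tau_{ij}\ge0\qquad(s\in\{\pm1\}^T).\tag{1}$$
For a weak order on $T$, the left side is the sum of $(\sum_{i\in I}s_i)^2$ over its indifference classes $I$. So (1) is valid. For small $c$, there are at most $n^22^{4k}\le m/4$ such inequalities.

To bound $w(K_T)$, arrange the signs $\varepsilon_{ij}$ in a symmetric matrix $G$ with zero diagonal. Let $s$ be the sign vector of a centered Gaussian with covariance $\mathrm{Id}-G/\|G\|$. By (e),
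$$\mathbb E\,s_is_j=-\varepsilon_{ij}\,\tfrac2\pi\arcsin(1/\|G\|).$$
Averaging (1) over $s$ gives $\sum_{i<j}\varepsilon_{ij}\tau_{ij}\le\frac\pi4|T|\,\|G\|$ on $K_T$. Thus $K_T$ is bounded, and (d) yields $w(K_T)\le C|T|^{3/2}$.

By Lemma 3, the ties lie in a set of volume at most $(C\alpha^{-1/2})^{d/2}$. Intersecting the product of the two sets with $\Omega$ proves the lower bound in part 4.

### 4.4. The case of a matrix inequality

**Theorem 2.** *For each model, $Q_*=\{x\in\Omega:\|x\|_*\le n\lceil\log_22n\rceil\}$ is a relaxation, and*
$$\operatorname{ev}(Q_*)\ge\tfrac d2\ln n-d\ln\ln n-O(d).$$

*Proof.* Lemma 2 gives the inclusion. A randomly signed sum of the margins and ties equals $\langle G,x\rangle$ plus a centered term that does not depend on $x$. Here $G$ is a sum of at most two matrices of the kind in (d). Since $\langle G,x\rangle\le\|G\|\,\|x\|_*$, we get $w(Q_*)\le Cn^{3/2}\ln n$. Apply Lemma 1. ∎

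**Remark 1.** We have $\|x\|_*\le t$ exactly when some positive semidefinite matrix $\left(\begin{smallmatrix}U&x\\x^\top&V\end{smallmatrix}\right)$ has trace at most $2t$ (Fazel, Hindi and Boyd, 2001). So $Q_*$ needs one matrix inequality of order $2n$ and $O(n^2)$ linear inequalities.

## 5. Optimality

To bound the evidence from above, we show that every small relaxation contains half of a fairly large box. For extended formulations, we produce its points as signed mixtures of lifted vertices. The main task is to show that these mixtures almost satisfy the constraints.

### 5.1. Signed mixtures

Reducing arbitrary constraints to nonnegative functions of few variables is the strategy of Chan, Lee, Raghavendra and Steurer (2016), Göös, Lovett, Meka, Watson and Zuckerman (2016), and Kothari, Meka and Raghavendra (2017). We need a version without logarithmic losses, with weights that depend on the constraint alone. We prove it in full and claim no priority for it.

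For $f:\{\pm1\}^N\to\mathbb R$, write $f(\xi)=\sum_I\hat f(I)\xi^I$, where $\xi^I=\prod_{i\in I}\xi_i$. Put $\|f\|_2^2=\mathbb Ef^2$ and $f^\pm=\max(\pm f,0)$. A *term with support $T$* is a polynomial $6^{-|T|}\prod_{i\in T}(1\pm z_i)$, with any choice of signs. Fix $\rho=1/13$.

**Lemma 5.** *For every $f\ge0$ there are finitely many terms $q_\omega$ and weights $\mu_\omega\ge0$, with $\sum\mu_\omega=\|f\|_2^2$, that have the following property. For every linear functional $\Lambda$ on multilinear polynomials, the function*
$$g(\theta)=\sum_I\rho^{|I|}\Lambda(z^I)\hat f(I)\theta^I\qquad(\theta\in\{\pm1\}^N)$$
*satisfies*
$$\|g^-\|_2^2\le\sum_\omega\mu_\omega\big(\Lambda(q_\omega)^-\big)^2.$$

*Proof.* For a second function $b\ge0$, put
$$B(f,b)=\sum_I\rho^{|I|}\hat f(I)\hat b(I)z^I.$$
Write $f=f_0+\xi_Nf_1$ and $b=b_0+\theta_Nb_1$, so that $|f_1|\le f_0$ and $|b_1|\le b_0$. Define nonnegative functions $f^{(r)}$ and $b^{(r)}$ of $N-1$ variables as follows.

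| $r$ | $f^{(r)}$ | $b^{(r)}$ | $q_r(z_N)$ |
|---|---|---|---|
| 1 | $(f_0+\sqrt\rho\,\lvert f_1\rvert)/\sqrt2$ | $(b_0-\sqrt\rho\,\lvert b_1\rvert)/\sqrt2$ | $1$ |
| 2 | $(f_0-\sqrt\rho\,\lvert f_1\rvert)/\sqrt2$ | $(b_0+\sqrt\rho\,\lvert b_1\rvert)/\sqrt2$ | $1$ |
| 3 | $\sqrt{6\rho}\,f_1^+$ | $\sqrt{6\rho}\,b_1^+$ | $(1+z_N)/6$ |
| 4 | $\sqrt{6\rho}\,f_1^-$ | $\sqrt{6\rho}\,b_1^-$ | $(1+z_N)/6$ |
| 5 | $\sqrt{6\rho}\,f_1^+$ | $\sqrt{6\rho}\,b_1^-$ | $(1-z_N)/6$ |
| 6 | $\sqrt{6\rho}\,f_1^-$ | $\sqrt{6\rho}\,b_1^+$ | $(1-z_N)/6$ |

Consider $\sum_rq_r\,f^{(r)}\otimes b^{(r)}$. The first two rows contribute $f_0\otimes b_0-\rho|f_1|\otimes|b_1|$. The other four contribute $\rho|f_1|\otimes|b_1|+\rho z_Nf_1\otimes b_1$. Since $B$ is bilinear,
$$B(f,b)=B(f_0,b_0)+\rho z_NB(f_1,b_1)=\sum_rq_r(z_N)\,B(f^{(r)},b^{(r)}).$$
Moreover, $\sum_r(f^{(r)})^2=f_0^2+13\rho f_1^2=f_0^2+f_1^2$. Hence $\sum_r\|f^{(r)}\|_2^2=\|f\|_2^2$, and the same holds for $b$.

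Repeat this step for all the variables. We obtain numbers $f_\omega,b_\omega\ge0$ and terms $q_\omega=\prod_iq_{\omega_i}(z_i)$, indexed by $\omega\in\{1,\dots,6\}^N$, such that
$$B(f,b)=\sum_\omega f_\omega b_\omega q_\omega,\qquad\sum_\omega f_\omega^2=\|f\|_2^2,\qquad\sum_\omega b_\omega^2=\|b\|_2^2.$$
The numbers $f_\omega$ depend only on $f$. Set $\mu_\omega=f_\omega^2$.

Given $\Lambda$, take $b=g^-$. By the Cauchy–Schwarz inequality,
$$\|b\|_2^2=-\mathbb E[bg]=-\Lambda(B(f,b))\le\sum_\omega f_\omega b_\omega\Lambda(q_\omega)^-\le\|b\|_2\Big(\sum_\omega\mu_\omega(\Lambda(q_\omega)^-)^2\Big)^{1/2}.$$
This proves the claim. ∎

### 5.2. Random points in extended formulations

Let $\mathrm{CUT}_N=\operatorname{conv}\{(\xi_i\xi_j)_{i<j}:\xi\in\{\pm1\}^N\}$.

**Theorem 3.** *Let $m\ge N\ge2$, and let $Q\supseteq\mathrm{CUT}_N$ be a polyhedron with an extended formulation of size at most $m$. Let $Z=(Z_{ij})_{i<j}$ have independent, symmetrically distributed entries with*
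$$|Z_{ij}|\le\sigma:=10^{-4}\big/\sqrt{\min(\ln m,N)}.$$
*Then $\Pr[Z\in Q]\ge\frac12$.*

*Proof.* If $\ln m>N$, replace $Q$ by $\mathrm{CUT}_N$, which is the image of a simplex with $2^N$ facets, and replace $m$ by $2^N$. We may thus assume $|Z_{ij}|\le10^{-4}/\sqrt{\ln m}$.

Write $Q=\Pi(F)$, where $\Pi$ is affine and $F$ is defined within an affine space by affine inequalities $\phi_1,\dots,\phi_m\ge0$. For each $\xi$, choose $y(\xi)\in F$ that projects to $(\xi_i\xi_j)$. Put $f_r(\xi)=\phi_r(y(\xi))\ge0$ and $M_r=\max f_r$.

*Step 1: a point with slack.* Take $N$ columns of a Hadamard matrix of order less than $2N$. By changing the signs of columns, make the first row a maximizer of $f_r$. Average $y(\xi)$ over the rows $\xi$, and then over $r$. Since the columns are orthogonal, the resulting point $y^*\in F$ satisfies
$$\Pi(y^*)=0,\qquad\phi_r(y^*)\ge\frac{M_r}{2Nm}\ge\frac{M_r}{2m^2}\quad\text{for all }r.\tag{2}$$

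*Step 2: local distributions.* We obtain consistent local distributions from Gaussian signs, as do Charikar, Makarychev and Makarychev (2009). Let $\Gamma$ be the symmetric matrix with zero diagonal and $\Gamma_{ij}=\sin(\pi Z_{ij}/\rho^2)$. Its entries above the diagonal are independent and centered, and
$$|\Gamma_{ij}|\le\pi|Z_{ij}|/\rho^2\le\gamma:=\frac1{12\sqrt{\ln m}}.$$

Call $T\subseteq\{1,\dots,N\}$ *good* if the principal submatrix $(\mathrm{Id}+\Gamma)_T$ is positive semidefinite. Sets with at most two elements are good, and so are subsets of good sets. For a unit vector $v$ we have $\sum_{i<j}(2v_iv_j)^2\le2$. So (a) and (c) give, for each fixed $T$,
$$\Pr[T\text{ is not good}]\le\Pr[\|\Gamma_T\|>1]\le2\cdot9^{|T|}e^{-1/(16\gamma^2)}=2\cdot9^{|T|}m^{-9}.\tag{3}$$

For good $I$, let $\Lambda(z^I)$ be the expected product of the signs of a centered Gaussian vector with covariance $(\mathrm{Id}+\Gamma)_I$. For all other $I$, let $\Lambda(z^I)=0$. Then $\Lambda(1)=1$, and (e) gives $\Lambda(z_iz_j)=2Z_{ij}/\rho^2$.

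Let $q$ be a term with support $T$. If $T$ is good, then $\Lambda(q)$ is the expectation of a nonnegative function, so $\Lambda(q)\ge0$. In every case, expanding the product gives $|\Lambda(q)|\le3^{-|T|}$. With (3), this yields
$$\mathbb E_Z(\Lambda(q)^-)^2\le2m^{-9}.\tag{4}$$

*Step 3: the signed mixture.* Let $\theta$ be a uniform sign vector independent of $Z$. With $\xi$ uniform, define
$$y'=\mathbb E_\xi\Big[y(\xi)\sum_I\rho^{|I|}\Lambda(z^I)\theta^I\xi^I\Big].$$
Since $\Lambda(1)=1$, this is an affine combination of the points $y(\xi)$. It therefore lies in the affine space of $F$, and
$$\Pi(y')_{ij}=2Z_{ij}\theta_i\theta_j,\qquad\phi_r(y')=\sum_I\rho^{|I|}\Lambda(z^I)\hat f_r(I)\theta^I.$$
Apply Lemma 5 to $f_r$. Its terms and weights do not depend on $Z$, so (4) gives
$$\mathbb E_{Z,\theta}(\phi_r(y')^-)^2\le2m^{-9}M_r^2.$$

By (2) and Markov's inequality, $\frac12(y'+y^*)$ violates constraint $r$ with probability at most $8m^{-5}$. (If $M_r=0$, it never does.) Hence it lies in $F$ with probability at least $1-8m^{-4}\ge\frac12$. Its projection is $(Z_{ij}\theta_i\theta_j)_{i<j}$, which has the same distribution as $Z$. ∎

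**Remark 2.** Suppose a polytope with an extended formulation of size $m$ contains all trace-one positive semidefinite $N\times N$ matrices. Its dimension forces $m\ge N$. Its off-diagonal projection, scaled by $N$, contains $\mathrm{CUT}_N$. By Theorem 3 and Lemma 1, its width is at least $cN/\sqrt{\ln m}$, and hence so is its Gaussian width. The matrices themselves have Gaussian width $O(\sqrt N)$. Matching this within a constant factor requires $\ln m=\Omega(N)$, which is the improvement on Fawzi (2021) stated in Section 1.

### 5.3. The case of extended formulations

*Proof of the upper bounds in parts 1 and 2.* Let $Q$ be a relaxation with an extended formulation of size at most $m$. Take $N=3n$, and name the coordinates of $\xi$ as $u_i,v_i,s_i$ for $i\in S$. Define an affine map $\Theta$ by
$$a_{ij}=\tfrac18(Z_{u_iv_j}-Z_{u_jv_i}),\qquad\tau_{ij}=\tfrac14(1+Z_{s_is_j}).$$
It sends each vertex of $\mathrm{CUT}_N$ to the midpoint of the first two points of Lemma 4, hence into $P^S_{\rm WO}$. For linear orders we omit the ties. The image then lies in $P^S_{\rm LO}$, because this polytope contains $a=0$.

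Thus $\Theta^{-1}(Q)$ contains $\mathrm{CUT}_N$. It has an extended formulation of size at most $m$, since we only add variables and equations.

For $i<j$, let $Z_{u_iv_j}$ and $Z_{s_is_j}$ be independent and uniform on $[-\sigma,\sigma]$. Set all other entries to zero. Then $\Theta(Z)$ is uniform on a $d$-dimensional box with sides at least $\sigma/4\ge c/\sqrt\alpha$. By Theorem 3, half of this box lies in $Q$. So $\operatorname{ev}(Q)\le\frac d2\ln\alpha+O(d)$.

Taking $Q=P_{\mathcal M}^S$ and $m$ sufficiently large gives part 1. ∎

### 5.4. The case of direct descriptions

The next lemma is an $\ell_4$ analogue of the volume bound for polytopes with few facets around a Euclidean ball (see Carl and Pajor, 1988).

**Lemma 6.** *If $Q\subseteq\mathbb R^D$ is defined by at most $m$ inequalities, $m\ge3$, and contains an $\ell_4$-ball of radius $r$, then*
$$(\operatorname{vol}Q)^{1/D}\ge cr\min(\ln m,D)^{-1/4}.$$

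*Proof.* Normalize the ball to have center $0$ and radius $1$. It contains the cube $[-D^{-1/4},D^{-1/4}]^D$, which settles the case $\ln m\ge D$.

Otherwise, put $t=\ln m$ and let $x$ be uniform on $[-\frac13t^{-1/4},\frac13t^{-1/4}]^D$. Each nontrivial inequality can be written as $\langle W,x\rangle\le1$ with $\sum|W_i|^{4/3}\le1$. Call $i$ *large* if $|W_i|>t^{-3/4}$, and *small* otherwise. Then
$$\sum_{\rm large}|W_i|\le t^{1/4},\qquad\sum_{\rm small}W_i^2\le t^{-1/2}.$$
The large coordinates contribute at most $\frac13$ to $\langle W,x\rangle$. By (a), the small ones contribute more than $\frac23$ with probability at most $e^{-2t}=m^{-2}$. Hence at least half of the cube satisfies all the inequalities. ∎

*Proof of the upper bounds in parts 3 and 4.* Part 3 follows from Lemmas 4 and 6.

For part 4, take midpoints of points of $P^S_{\rm LO}$ and the second points of Lemma 4. This shows that $P^S_{\rm WO}\supseteq K_1\times K_2$, where
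$$K_1=\tfrac12P^S_{\rm LO},\qquad K_2=\tfrac14(\mathbf 1+\mathrm{CUT}_n).$$
Any valid inequality $\langle W_1,a\rangle+\langle W_2,\tau\rangle\le b$ is therefore implied by the two inequalities $\langle W_1,a\rangle\le H_{K_1}(W_1)$ and $\langle W_2,\tau\rangle\le H_{K_2}(W_2)$.

So a relaxation with $m$ inequalities contains a product $Q_1\times Q_2$, where each $Q_i\supseteq K_i$ is defined by $m$ inequalities. Lemmas 4 and 6 give $\operatorname{vol}Q_1\ge(c\beta^{-1/4})^{d/2}$. Theorem 3, with $N=n$ and uniform entries, gives $\operatorname{vol}Q_2\ge(c\alpha^{-1/2})^{d/2}$. Multiplying these bounds completes the proof of Theorem 1. ∎

## 6. Interface between Relaxations and Statistics

Theorem 1 measures what the networks contribute to a Bayesian test. Suppose we accept a bounded loss of evidence per dimension. For all four models, extended formulations then require size $2^{\Theta(n)}$, whereas direct descriptions require size $2^{\Theta(n^2)}$. A list of valid inequalities as long as the interval order network retains asymptotically at most half of the evidence, or three quarters in the case of weak orders.

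With a polynomial budget, any linear formulation retains only a fraction of order $\ln\ln n/\ln n$. The relaxation $Q_*$ retains a fraction $1-O(\ln\ln n/\ln n)$. A linear formulation needs size $\exp(\Omega(n/\ln^2n))$ to match it.

The theorem also limits estimation by counting prior samples. A draw from $\Omega$ falls in the order polytope with probability $n^{-d/2}e^{O(d)}$. So $\exp(\Theta(n^2\ln n))$ draws are expected before the first hit, however fast the membership test is.

**Remark 3.** Transitivity alone does not produce the factor $\ln n$. Given $x$ with entries in $[0,\frac14]$, choose a uniform subset $U\subseteq S$, and include each $(i,j)\in U\times(S\setminus U)$ with probability $4x_{(i,j)}$. The result is a random partial order with mean $x$. The model of all partial orders therefore has evidence $O(d)$.

## 7. Conclusions and Discussion

For four random preference models and every budget $m\ge n^3$, we determined the largest attainable log Bayes factor up to $O(d)$. Networks placed on blocks of about $\ln m$ alternatives are optimal among all linear formulations. For budgets up to $e^n$, auxiliary variables double the leading term for three of the models. They gain less for weak orders, because transitive indifference supplies the inexpensive inequalities (1).

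These results are asymptotic, and the constants are too crude to guide an experiment with five alternatives. They also leave the terms of order $d$ undetermined. In particular, the volumes of the weak order, semiorder and interval order polytopes agree within a factor $e^{O(n^2)}$, but we do not know whether their ratios grow that fast. Another open question is whether a semidefinite formulation of polynomial size can avoid the loss of $d\ln\ln n$ in Theorem 2.
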